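\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\newcommand{\Rp}{\mathbb{R}_+^{\Theta}}

\title{\LARGE \bf Limits of Perfect Concealment in Epistemic Signaling Games\\ on Finite Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defender conceals its architecture perfectly at a pooling equilibrium.
In the binary deception game of Sasahara and Sandberg, where the attacker's prior is private and the defender's belief about it is public, such an equilibrium exists for all beliefs exactly when the normalized disguise cost is at most $1/2$.
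We determine how far this guarantee extends when the architectures form a finite metric space, with the attacker's loss and the disguise cost both proportional to distance.
The threshold is $1/2$ if the space is median and at most $1/3$ otherwise.
In the latter case, three arbitrarily close priors already exclude pooling at every cost between $1/3$ and $1$, although any common prior permits it.
Under Hamming distance, the threshold is exactly $1/(1+\max\{h,n-h\})$ for placing $h$ honeypots among $n$ servers, and $1/\lfloor (n+1)^2/4\rfloor$ for shuffling $n$ addresses.
\end{abstract}

\section{INTRODUCTION}

Honeypots and moving target defense work by keeping an attacker unsure of a system's architecture~\cite{Pawlick}.
In signaling-game models of these defenses~\cite{Carroll}, perfect concealment corresponds to a \emph{pooling equilibrium}: the system behaves in the same way whatever its architecture, and the defender never gains by dropping the disguise.
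Whether such an equilibrium exists depends on the price of the disguise.

Sasahara and Sandberg~\cite{SS} introduced epistemic signaling games, in which the attacker's prior is private information in the sense of~\cite{MZ}.
They treat two architectures and two attacker types.
By their Theorem~1, pooling is possible at a normalized cost $c<1$ exactly when the defender assigns probability at least $c$ to one of the types.
Hence $c\leq1/2$ guarantees concealment whatever the defender believes, whereas every $c<1$ does so under a common prior.
We know of no extension of this threshold to the structured sets of architectures that arise in networks.

We ask whether the constant $1/2$ survives when the architectures form an arbitrary finite metric space and losses and costs are proportional to distance.
As in~\cite{SS}, the defender's belief is public and independent of the architecture.
Our main result is a dichotomy.
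The constant can never be improved, and it remains valid precisely on \emph{median} spaces.
On every other space it drops to $1/3$ or less, and an arbitrarily small disagreement among three attacker types causes the drop.
The proof rests on a geometric fact that appears to be new: every finite metric space that is not median has a positive weighting with exactly three Fermat--Weber points.
We also compute the threshold for honeypot placement and address shuffling, where it vanishes as the network grows.

Sec.~\ref{sec:review} sets up the game.
The results, together with the earlier work on which they draw, appear in Sec.~\ref{sec:main}, and Sec.~\ref{sec:conc} lists open questions.
All proofs are deferred to the appendix.

\section{Brief Review: Epistemic Signaling Games}
\label{sec:review}

\subsection{Example: Hiding a Network Configuration}

Suppose that each of $n$ servers is either legitimate or a honeypot.
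The defender chooses how the servers look from outside and pays $c$ for every disguised server.
The attacker classifies each server and loses one unit to the defender per mistake.
Both the cost and the loss are Hamming distances from the true configuration, and $n=1$ is the example of~\cite{SS}.

In practice the configurations are constrained.
A publicly known budget may fix the number of honeypots, and address shuffling produces a one-to-one assignment of hosts to addresses.
We then take the displayed configuration and the attacker's estimate to be feasible as well.

\subsection{Game Model on a Metric Space}

Let $(\Theta,d)$ be a finite metric space of \emph{architectures}, with $|\Theta|\geq2$.
The sender (defender) knows $\theta\in\Theta$ and sends a message $m$ from a finite set $\mathcal{M}$ at cost $C(\theta,m)$.
The receiver (attacker) sees $m$ and chooses $a\in\Theta$.
Their utilities are
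\[
 u^{\rm s}=d(\theta,a)-C(\theta,m),\qquad u^{\rm r}=-d(\theta,a).
\]
Except where a general pair $(\mathcal{M},C)$ is mentioned, we assume
\begin{equation}\label{eq:prop}
 \mathcal{M}=\Theta,\qquad C=c\,d,\qquad 0<c<1.
\end{equation}
For a weight vector $p\in\Rp$, put
\[
 D_p(a):=\sum_{\theta}p(\theta)d(\theta,a),\quad
 \rho_p(a):=D_p(a)-\min D_p.
\]
The Fermat--Weber set $\Med(p):=\{a:\rho_p(a)=0\}$ consists of the receiver's best actions under the belief $p$.
For a distribution $F$ on $\Theta$, we write $d(\theta,F)$, $D_p(F)$, and $\rho_p(F)$ for the averages over $a\sim F$.

A \emph{recognition} consists of finitely many receiver types $r$, a full-support prior $p_r$ for each, and a sender's belief $\pi(r)>0$ that is public and independent of $\theta$.
Following~\cite{SS}, we assume that each type has a unique best action under its prior.
The distribution of this action under $\pi$ is called the \emph{default response} and is denoted by $F$.
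A recognition with one type is the traditional case of a common prior.

\begin{defin}
A perfect Bayesian equilibrium (PBE) consists of strategies $\sigma(m|\theta)$ and $\tau_r(a|m)$ and posteriors $\mu_r(\theta|m)$ with the following properties, where $R_m:=\sum_r\pi(r)\tau_r(\cdot|m)$.
\begin{enumerate}[(i)]
\item If $\sigma(m|\theta)>0$, then $m$ maximizes $d(\theta,R_m)-C(\theta,m)$.
\item Each $\tau_r(\cdot|m)$ is supported on $\Med(\mu_r(\cdot|m))$.
\item If $m$ is on-path, i.e., $\sigma(m|\cdot)\neq0$, then $\mu_r(\theta|m)$ is proportional to $p_r(\theta)\sigma(m|\theta)$.
\end{enumerate}
The PBE is \emph{pooling} if $\sigma(\cdot|\theta)$ does not depend on $\theta$.
\end{defin}

Off-path posteriors are unrestricted, as in~\cite{SS}.
Following~\cite{KW}, we call a PBE \emph{consistent} if the posteriors of all types are limits of Bayes posteriors under a single sequence of fully mixed sender strategies converging to $\sigma$.

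For $|\Theta|=2$ we recover the game of~\cite{SS}, with $c$ equal to its normalized cost $C'$.
The unequal receiver stakes allowed there can be absorbed into the priors.

\section{Concealment Threshold under Asymmetric Recognition}
\label{sec:main}

\subsection{Geometric Form of the Threshold}

\begin{defin}
The \emph{concealment threshold} $\kappa(\Theta)$ is the supremum of those $c\in(0,1)$ for which every recognition admits a pooling PBE.
\end{defin}

Introduce the loss vectors $d_a:=d(\cdot,a)$ and $d_F:=d(\cdot,F)$, and let
\[
 V:=\{d_a:a\in\Theta\},\qquad P:=\conv V+\Rp.
\]
We begin with a test for pooling.

\begin{lem}\label{lem:pool}
For a general pair $(\mathcal{M},C)$, let $C_p(m):=\sum_\theta p(\theta)C(\theta,m)$.
A recognition with default response $F$ admits a pooling PBE if and only if some $m$ satisfies
\begin{equation}\label{eq:gen}
 C_p(m)-\min C_p\leq\rho_p(F),\quad\forall p\in\Rp.
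\end{equation}
Under~\eqref{eq:prop}, this condition reads
\begin{equation}\label{eq:reg}
 c\,\rho_p(m)\leq\rho_p(F),\quad\forall p\in\Rp,
\end{equation}
and is equivalent to
\begin{equation}\label{eq:geo}
 d_F\in c\,d_m+(1-c)P.
\end{equation}
\end{lem}

Since $\rho_p(F)\geq F(m)\rho_p(m)$, a recognition with $k$ types admits pooling whenever $c\leq1/k$.
In particular, a common prior admits pooling on every space at every $c<1$.

\begin{theorem}\label{thm:kappa}
For $0<c<1$, the following are equivalent.
\begin{enumerate}[(a)]
\item $c\leq\kappa(\Theta)$.
\item Every recognition admits a pooling PBE.
\item $P=cV+(1-c)P$.
\item Whenever a general pair $(\mathcal{M},C)$ admits a pooling PBE for every one-type recognition, $(\mathcal{M},cC)$ admits one for every recognition.
\end{enumerate}
If $c>\kappa(\Theta)$, then for every $L\geq1$ there is a recognition under which every on-path message $m$ of every PBE satisfies
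\[
 \max_\theta\sigma(m|\theta)>L\min_\theta\sigma(m|\theta).
\]
\end{theorem}

By (d), discounting any cost function by the factor $\kappa$ compensates for not knowing the attacker's prior, and proportional costs are the worst case.
The last claim shows that the transition is abrupt.
Below the threshold all likelihood ratios can equal one, while above it no finite bound on them can be guaranteed.

Condition (c) is known in convex geometry.
For a polytope with vertex set $V$, the largest such $c$ is the parameter $\lambda$ of Artstein-Avidan, Falah, and Slomka~\cite{AFS}, a reparametrization of Schneider's nonconvexity index~\cite{Schneider}.
They observe that (c) passes to faces, so that an edge forces $\lambda\leq1/2$ and a triangular face forces $\lambda\leq1/3$.
We use the same observation.
For general polytopes there is no gap between these values: by their results, every convex quadrilateral other than a parallelogram has $1/3<\lambda<1/2$.

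\subsection{Dichotomy between Median and Nonmedian Spaces}

The \emph{interval} between $x,y\in\Theta$ is
\[
 I(x,y):=\{z:d(x,z)+d(z,y)=d(x,y)\}.
\]
The space is \emph{median} if $I(x,y)\cap I(y,z)\cap I(z,x)$ is a single point for all $x,y,z$.
Trees, grids, and the full cube $\{0,1\}^n$ are examples.
Two lemmas show that the polyhedra arising from metrics are rigid.

\begin{lem}\label{lem:faces}
Every bounded two-dimensional face of $P$ is a triangle or a parallelogram.
\end{lem}

\begin{lem}\label{lem:three}
If $\Theta$ is not median, then $|\Med(p)|=3$ for some strictly positive $p$.
\end{lem}

They lead to the main result.

\begin{theorem}\label{thm:main}
Let $\Theta$ be a finite metric space with at least two points.
\begin{enumerate}[(a)]
\item If $\Theta$ is median, then $\kappa(\Theta)=1/2$.
For $c\leq1/2$, every recognition even admits a consistent pooling PBE.
\item If $\Theta$ is not median, then $\kappa(\Theta)\leq1/3$.
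Moreover, there is a full-support prior such that each of its neighborhoods contains three priors which, taken with equal probabilities, admit no pooling PBE for any $c\in(1/3,1)$.
\end{enumerate}
\end{theorem}

On a median space, then, the guarantee of~\cite{SS} holds regardless of the numbers of architectures and attacker types.
On any other space it fails under an arbitrarily small cognitive gap.
The example in (b) is optimal in two respects: two types always admit pooling for $c\leq1/2$, and three types always do for $c\leq1/3$.
Thus no model with only two attacker types can detect the dichotomy.
Since (a) provides consistent equilibria and (b) excludes all pooling PBE, the dichotomy holds with or without the consistency requirement.

Fermat--Weber sets have been studied extensively on graphs.
Part (a) uses their description by majority rule in median graphs~\cite{BB}.
The last step in the proof of Lemma~\ref{lem:three} is a local-to-global argument of the kind developed for graphs with connected medians~\cite{BC,BCCV}.
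The new step derives such connectivity, for an arbitrary finite metric, from the absence of triangular faces.
Lemma~\ref{lem:faces} holds because $V$ is an antipodal set in the sense of~\cite{DG}.

\subsection{Exact Thresholds for Constrained Configurations}

Let $\Theta\subset\{0,1\}^n$ carry the Hamming distance.
A \emph{conflict} is an assignment of values to some coordinates that extends to no member of $\Theta$ and is minimal with this property.
Let $H$ be the least integer $H\geq2$ such that every conflict involves at most $H$ coordinates.

\begin{theorem}\label{thm:helly}
Suppose that $\conv\Theta=[0,1]^n\cap\aff\Theta$ and that $\Med(p)=\Theta$ for some full-support prior $p$.
Then $\kappa(\Theta)=1/H$.
Furthermore, there are $H$ equally likely priors, arbitrarily close to $p$, that exclude pooling for all $c\in(1/H,1)$.
\end{theorem}

\begin{cor}\label{cor:values}
For the placements of exactly $h$ honeypots among $n$ servers, where $0<h<n$,
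\[
 \kappa=\frac{1}{1+\max\{h,n-h\}}.
\]
For the one-to-one assignments of $n\geq2$ hosts to $n$ addresses, with distance the number of hosts assigned differently,
\[
 \kappa=\frac{1}{\lfloor(n+1)^2/4\rfloor}.
\]
\end{cor}

The proof of Theorem~\ref{thm:helly} reduces pooling to the consistency of a supermajority rule, for which conflicts are the familiar obstruction~\cite{NP,DL}.
The second constant in Corollary~\ref{cor:values} goes back to work on diagonals of doubly stochastic matrices~\cite{MR}.

For ten machines, the threshold is $1/2$ with unrestricted honeypots, $1/6$ with exactly five honeypots, and $1/30$ for address shuffling.
The common-prior model predicts concealment at every $c<1$ in all three cases.

Finally, consider one real server hidden among $n-1$ decoys, for which $\kappa=1/n$.
Here the loss of pooling can amount to almost complete disclosure.

\begin{theorem}\label{thm:decoy}
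Let $\Theta=\{1,\dots,n\}$ with all distinct points at distance one, and let $c,\varepsilon\in(0,1)$.
There is a recognition under which, in every PBE, all but at most $\lfloor1/c\rfloor-1$ architectures satisfy $\sigma(\theta|\theta)\geq1-\varepsilon$.
\end{theorem}

Under this recognition, whose priors are far apart, the number of locations that are disguised with appreciable probability stays bounded however many decoys are added.
The bound is attained when $n=\lfloor1/c\rfloor\geq2$, because all architectures can then pool on one message.

\section{Conclusion}
\label{sec:conc}

For metric losses and proportional costs, the pooling threshold $1/2$ of the binary epistemic signaling game is the best possible on any finite space.
It is attained exactly on median spaces, and every other space has threshold at most $1/3$.
All thresholds computed here are reciprocals of integers, and we do not know whether this is always so.
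It also remains open how much information, on average, must leak above the threshold on a general space.

\appendix

Write $\delta_a$ for the unit vector at $a$.
A linear function $\langle p,\cdot\rangle$ is bounded below on $P$ if and only if $p\geq0$.
Its minimum is then $\min D_p$ and is attained on the face
\begin{equation}\label{eq:face}
 \conv\{d_a:a\in\Med(p)\}+\cone\{\delta_\theta:p(\theta)=0\}.
\end{equation}
Taking $p=\delta_a$ shows that every $d_a$ is a vertex of $P$.
The bounded faces are those given by strictly positive $p$.

Note that $\Med(\delta_x+\delta_y)=I(x,y)$.
Call distinct points $x,y$ \emph{neighbors} if $I(x,y)=\{x,y\}$.
For neighbors, the face~\eqref{eq:face} with $p=\delta_x+\delta_y$ is affinely the product of the segment $[d_x,d_y]$ and an orthant.
Hence $[d_x,d_y]$ is an edge of $P$.

\begin{proof}
\emph{Proof of Lemma~\ref{lem:pool}:}
We first show the following.

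$(\ast)$ If, in some PBE, every $\theta$ sends $m$ with positive probability and $R_m=F$, then $m$ satisfies~\eqref{eq:gen}.

Indeed, weighting the sender's optimality conditions by $p$ gives, for every $m'$,
\begin{align*}
 D_p(F)-C_p(m)&\geq D_p(R_{m'})-C_p(m')\\
 &\geq\min D_p-C_p(m').
\end{align*}
At an on-path message of a pooling PBE, every posterior equals the prior.
Thus $(\ast)$ proves necessity.

Conversely, let $m$ satisfy~\eqref{eq:gen}.
Let every $\theta$ send $m$, and let each type answer $m$ with its best action under its prior.
For $m'\neq m$, consider the zero-sum matrix game
\[
 G(\theta,a):=d(\theta,a)-C(\theta,m')-d(\theta,F)+C(\theta,m),
\]
in which $\theta$ maximizes.
A mixed strategy $p$ guarantees the maximizer $C_p(m)-C_p(m')-\rho_p(F)\leq0$, so the value is nonpositive.
At a saddle point $(\mu,R)$, the distribution $R$ is supported on $\Med(\mu)$, and $G(\theta,R)\leq0$ for all $\theta$.
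Giving every type the posterior $\mu$ and the response $R$ after $m'$ deters this deviation.

Finally, \eqref{eq:reg} says that $v:=(d_F-c\,d_m)/(1-c)$ satisfies $\langle p,v\rangle\geq\min D_p$ for all $p\geq0$.
By separation, this means $v\in P$.
\end{proof}

\begin{proof}
\emph{Proof of Theorem~\ref{thm:kappa}:}
Every distribution $F$ is a default response.
To see this, take one type for each $a$ in its support, with probability $F(a)$ and a full-support prior close to $\delta_a$.
Hence (b) holds if and only if, for every $F$, some $m$ satisfies~\eqref{eq:reg}.
As $\Theta$ is finite, the set of such $c$ is closed in $(0,1)$.
It is also closed under decreasing $c$ and contains $1/|\Theta|$.
This proves that (a) and (b) are equivalent.
Since $P+\Rp=P$, the equivalence of (b) and (c) follows from~\eqref{eq:geo}.

Assume (b), and let $(\mathcal{M},C)$ satisfy the hypothesis of (d).
Given $F$, choose $a$ with $c\rho_p(a)\leq\rho_p(F)$ for all $p$.
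Lemma~\ref{lem:pool}, applied to one type with best action $a$, gives $m\in\mathcal{M}$ with $C_p(m)-\min C_p\leq\rho_p(a)$ for all $p$.
Then $m$ satisfies~\eqref{eq:gen} for the cost $cC$, which proves (d).
Conversely, $(\Theta,d)$ satisfies the hypothesis of (d) by Lemma~\ref{lem:pool}, so (d) implies (b).

Now let $c>\kappa(\Theta)$, and choose $F$ for which no $m$ satisfies~\eqref{eq:reg}.
Realize $F$ as above.
If the prior of type $a$ is close enough to $\delta_a$, then $a$ remains its unique best action after any update with likelihood ratios at most $L$.
An on-path message with $\max_\theta\sigma(m|\theta)\leq L\min_\theta\sigma(m|\theta)$ would therefore be sent by every $\theta$ and have $R_m=F$.
This contradicts $(\ast)$.
\end{proof}

\begin{proof}
\emph{Proof of Lemma~\ref{lem:faces}:}
Let the face be a polygon with $k$ vertices, and let $[d_x,d_y]$ be one of its sides.
The linear function $v\mapsto v(x)-v(y)$ takes the value $d(x,a)-d(y,a)$ at $d_a$.
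By the triangle inequality, its minimum over $V$ is $-d(x,y)$, attained at $d_x$, and its maximum is $d(x,y)$, attained at $d_y$.
The polygon thus has distinct parallel supporting lines at the two ends of the side, so the interior angles there sum to at most $180^\circ$.
Summing over all sides gives $2(k-2)\leq k$, that is, $k\leq4$.
If $k=4$, equality holds at every side and the polygon is a parallelogram.
\end{proof}

\begin{proof}
\emph{Proof of Lemma~\ref{lem:three}:}
Suppose that no such $p$ exists.
By~\eqref{eq:face}, $P$ has no triangular face.
We show that $\Theta$ is median.

\emph{Step 1.}
We claim that, for neighbors $x,y$ and any $p\geq0$,
\begin{equation}\label{eq:gate}
 y,z\in\Med(p),\ x\notin\Med(p)\ \Longrightarrow\ y\in I(x,z).
\end{equation}
Suppose otherwise, and put $q:=\delta_x+\delta_z$, so that $\rho_q(y)>0$.
The affine functions
\[
 \alpha(v):=\frac{\langle p,v\rangle-\min D_p}{\rho_p(x)},\quad
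 \beta(v):=\frac{\langle q,v\rangle-\min D_q}{\rho_q(y)}
\]
are nonnegative on $P$.
The pair $(\alpha,\beta)$ equals $(1,0)$ at $d_x$, $(0,1)$ at $d_y$, and $(0,0)$ at $d_z$.
Hence $\alpha+\beta$ equals one on the edge $E:=[d_x,d_y]$ but is not minimized there.

Project $P$ along the direction of $E$.
The image of $E$ is a vertex of the projected polyhedron, and $\alpha+\beta$ is well defined on the projection.
Since the vertex is not a minimizer, $\alpha+\beta$ strictly decreases along some edge leaving it, possibly an unbounded one.
The preimage of this edge in $P$ is a two-dimensional face $Q\supset E$ on which $\alpha+\beta\leq1$, with strict inequality somewhere.

It follows that $(\alpha,\beta)$ are affine coordinates on the plane of $Q$.
In these coordinates, $Q$ lies in the triangle $\{\alpha,\beta\geq0,\ \alpha+\beta\leq1\}$ and has the whole hypotenuse as a side.
Thus $Q$ is bounded.
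It is not a parallelogram, because the triangle contains no other translate of its hypotenuse.
By Lemma~\ref{lem:faces}, $Q$ is a triangle, a contradiction.

\emph{Step 2.}
We deduce two properties.
\begin{enumerate}[(A)]
\item If $x,y$ are neighbors, then $|d(x,z)-d(y,z)|=d(x,y)$ for every $z$.
\item If $y\in\Med(p)$ and $|\Med(p)|\geq2$, then $\Med(p)$ contains a neighbor of $y$.
\end{enumerate}
For (A), apply~\eqref{eq:gate} with $p=\delta_y+\delta_z$ to get $x\in I(y,z)$ or $y\in I(x,z)$.
For (B), take $z\in\Med(p)\setminus\{y\}$, and let $x$ be a point of $I(y,z)\setminus\{y\}$ closest to $y$.
It is a neighbor of $y$, because $I(y,x)\subset I(y,z)$.
As $d(x,z)<d(y,z)$, we have $y\notin I(x,z)$, and so $x\in\Med(p)$ by~\eqref{eq:gate}.

\emph{Step 3.}
Given $u,v,w\in\Theta$, choose $g\in I(u,v)\cap I(u,w)$ farthest from $u$.
No neighbor $x$ of $g$ lies in both $I(g,v)$ and $I(g,w)$, since it would be a farther point of $I(u,v)\cap I(u,w)$.
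By (A), every neighbor $x$ therefore satisfies
\[
 d(x,v)+d(x,w)\geq d(g,v)+d(g,w).
\]
Put $p_t:=t\delta_g+\delta_v+\delta_w$.
For $t>0$, the last inequality shows that no neighbor of $g$ belongs to $\Med(p_t)$.
By (B), $g\in\Med(p_t)$ then implies $\Med(p_t)=\{g\}$.
Consequently, $\{t>0:g\in\Med(p_t)\}$ is both open and closed in $(0,\infty)$.
It contains all large $t$, and hence all $t>0$.
Letting $t\to0$ gives $g\in I(v,w)$.

The three intervals thus have a common point.
For any $a$, the sum of the distances from $a$ to $u,v,w$ is at least half the perimeter of the triple, with equality exactly at the common points.
These points therefore form $\Med(\delta_u+\delta_v+\delta_w)$.
All of them are at distance $(d(u,v)+d(u,w)-d(v,w))/2$ from $u$, so by (A) no two are neighbors.
By (B), there is only one.
\end{proof}

\begin{proof}
\emph{Proof of Theorem~\ref{thm:main}:}
\emph{Upper bounds.}
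Suppose that a face of $P$ is a simplex with $k$ vertices, and let $F$ be uniform on the corresponding architectures.
If $d_F=c\,d_m+(1-c)v$ with $v\in P$, then $d_m$ and $v$ both lie in this face.
Comparing barycentric coordinates gives $c\leq1/k$.
Two closest points of $\Theta$ are neighbors and yield an edge, so $\kappa(\Theta)\leq1/2$ for every $\Theta$.

If $\Theta$ is not median, take $p$ from Lemma~\ref{lem:three}, normalized to be a probability.
Its face is a triangle.
For $a\in\Med(p)$ and $0<\varepsilon<1$, the prior $(1-\varepsilon)p+\varepsilon\delta_a$ has the unique best action $a$.
These three priors, taken with equal probabilities, have a default response that is uniform on $\Med(p)$.
Lemma~\ref{lem:pool} now gives (b).

\emph{Pooling on median spaces.}
We use the following known fact: every finite median space is isometric to a subset of some $\{0,1\}^n$ with distance $\sum_i\omega_i|\theta_i-a_i|$, where $\omega_i>0$.
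It holds because median spaces embed isometrically in $L^1$~\cite{CDH} and finite $L^1$ metrics are nonnegative combinations of cuts~\cite{DezaL}.
After deleting and merging coordinates, we may assume that they define distinct nontrivial bipartitions of $\Theta$.

The common point of three intervals is the coordinatewise majority, so $\Theta$ is closed under majorities of three.
Call the sets $\{\theta\in\Theta:\theta_i=s\}$ \emph{halfspaces}.
Any pairwise intersecting family of halfspaces has a common point.
Indeed, for a family of at least three, induction provides points lying in all but possibly the first, the second, and the third halfspace, respectively.
The majority of these points lies in all of them.

For a probability $p$, the halfspaces of mass greater than $1/2$ intersect pairwise.
Hence $D_p$ can be minimized coordinate by coordinate within $\Theta$, and
\begin{equation}\label{eq:maj}
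 \rho_p(a)=\sum_i\omega_i\max\bigl\{0,\,1-2p\{\theta:\theta_i=a_i\}\bigr\}.
\end{equation}
Choose $m\in\Med(F)$.
By~\eqref{eq:maj}, we have $F\{a:a_i=m_i\}\geq1/2$ for every $i$.
Averaging~\eqref{eq:maj} over $a\sim F$ then gives $\rho_p(F)\geq\rho_p(m)/2$.
Thus~\eqref{eq:reg} holds for $c\leq1/2$.

\emph{Consistency.}
Let all architectures send this $m$, and fix $m'\neq m$.
By~\eqref{eq:geo}, the vector $b:=d_F-c\,d_m+c\,d_{m'}$ lies in $P$.
A response $R$ deters $m'$ if $d_R\leq b$.
Let $w$ minimize the sum of coordinates over $\{v\in P:v\leq b\}$.
By linear programming duality, $w$ minimizes $\langle\mathbf{1}+\xi,\cdot\rangle$ over $P$ for some $\xi\geq0$.
Hence $w=d_G$ for a distribution $G$ on $Y:=\Med(p)$, where $p$ is a full-support probability.

Let $T$ be the set of coordinates that split $p$ evenly.
Two halfspaces of mass at least $1/2$ from different coordinates must intersect, as otherwise they would be complementary.
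Therefore $Y$ is a full subcube whose free coordinates are those in $T$.
Let $g\in[0,1]^T$ be the mean of $G$ on these coordinates.

For $t\in[0,1]^T$, let $z_t$ be the product distribution on $Y$ with mean $t$, and give type $r$ the posterior proportional to $p_rz_t$.
By~\eqref{eq:maj}, every best action $a$ lies in $Y$ and satisfies $a_i=t_i$ whenever $t_i\in\{0,1\}$.
Let $\Gamma(t)\subset[0,1]^T$ be the set of means of the $\pi$-averages of mixed best responses.
This correspondence has nonempty convex values and a closed graph.
By Kakutani's theorem, the map
\[
 (t,\gamma)\mapsto\{\Pi(t+g-\gamma)\}\times\Gamma(t)
\]
has a fixed point, where $\Pi$ is the projection onto $[0,1]^T$.
At this point, $\gamma_i<g_i$ would force $t_i=1$ and hence $\gamma_i=1$, which is impossible.
The case $\gamma_i>g_i$ is excluded in the same way.
Thus $\gamma=g$, and the corresponding response satisfies $d_R=d_G\leq b$.

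Denote the resulting $z_t$ by $z^{m'}$.
For small $\eta>0$, let $\theta$ send each $m'\neq m$ with probability $\eta z^{m'}(\theta)+\eta^2$, and $m$ otherwise.
As $\eta\to0$, the Bayes posteriors converge to the priors after $m$ and to the posteriors just constructed after each $m'$.
\end{proof}

\begin{proof}
\emph{Proof of Theorem~\ref{thm:helly}:}
If $F$ has mean $x\in\conv\Theta$, then
\[
 d(\theta,F)=\sum_i(\theta_i+x_i-2\theta_ix_i).
\]
This affine map $x\mapsto d_F$ is injective on $\conv\Theta$.
Indeed, if $x$ and $x'$ have the same image, then $\langle\theta-\theta',x-x'\rangle=0$ for all $\theta,\theta'\in\Theta$, while $x-x'$ lies in the span of these differences.
The image of the map is $\conv V$, which is a face of $P$ because $\Med(p)=\Theta$.
Hence~\eqref{eq:geo} is equivalent to $(x-cm)/(1-c)\in\conv\Theta$.
This point always lies in $\aff\Theta$, so the condition says that it lies in $[0,1]^n$, that is,
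\begin{equation}\label{eq:quota}
 F\{a:a_i=m_i\}\geq c,\quad i=1,\dots,n.
\end{equation}

Let $c=1/H$.
Assign the value $s$ to coordinate $i$ whenever $F\{a:a_i\neq s\}<1/H$; this is unambiguous because $H\geq2$.
The assignment contains no conflict.
Otherwise every $a\in\Theta$ would violate one of at most $H$ conditions, each violated with probability less than $1/H$.
So the assignment extends to some $m\in\Theta$, and this $m$ satisfies~\eqref{eq:quota}.

For the converse with $H=2$, let $F$ be uniform on two distinct points.
A coordinate in which they differ violates~\eqref{eq:quota} for $c>1/2$.
If $H>2$, take a conflict on $H$ coordinates.
By minimality, for each of them some architecture violates the conflict in that coordinate alone.
Let $F$ be uniform on these $H$ architectures.
Every $m\in\Theta$ violates the conflict in some coordinate $i$, and there $F\{a:a_i=m_i\}=1/H$.
In both cases, $F$ is realized by the priors $(1-\varepsilon)p+\varepsilon\delta_a$ with $a$ in the support of $F$.
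\end{proof}

\begin{proof}
\emph{Proof of Corollary~\ref{cor:values}:}
In both spaces, symmetry gives $\Med(p)=\Theta$ for the uniform prior.
For placements, $\conv\Theta=\{x\in[0,1]^n:\sum_ix_i=h\}$, and the conflicts consist of $h+1$ ones or of $n-h+1$ zeros.

Represent assignments by permutation matrices, which only doubles the distance.
Birkhoff's theorem gives the condition on $\conv\Theta$.
By the Frobenius--K\"onig theorem, a set of entries meets every permutation of order $k$ if and only if it contains an $s\times t$ block with $s,t\geq1$ and $s+t=k+1$.
A conflict therefore consists either of two ones in a row or column, or of $j\geq0$ ones in distinct rows and columns together with an $s\times t$ block of zeros, where $s+t=n-j+1$.
In the latter case its size satisfies
\[
 j+st\leq(s+j)t\leq\lfloor(n+1)^2/4\rfloor.
\]
A zero block with $s=\lfloor(n+1)/2\rfloor$ and $t=n+1-s$ attains this bound.
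It is minimal: once any one entry is released, the other $s-1$ rows of the block can use the $s-1$ columns outside it, and the other $t-1$ columns can use the $t-1$ rows outside it.
\end{proof}

\begin{proof}
\emph{Proof of Theorem~\ref{thm:decoy}:}
Let $K:=n/\varepsilon$, and choose an integer $L$ so large that $c_0:=c-3/L$ satisfies $(\lfloor1/c\rfloor+1)c_0>1$.
Take equally likely types $\ell\in\{1,\dots,L\}^n$, with priors proportional to $K^{\ell_\theta+\theta/n}$.
Each prior has a unique most likely architecture, which is its unique best action.

Fix a PBE.
Architecture $j$ minimizes $R_m(j)+c\,d(j,m)$ over $m$.
Let $B$ be the set of $\theta$ with $\sigma(m|\theta)\geq1/K$ for some $m\neq\theta$.
Every $\theta\notin B$ satisfies $\sigma(\theta|\theta)\geq1-\varepsilon$, so it suffices to bound $|B|$.

Fix $\theta\in B$ and such a message $m$.
Optimality for $\theta$ gives
\begin{equation}\label{eq:ic}
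 R_\theta(\theta)\geq R_m(\theta)+c,\qquad R_{m'}(\theta)\geq R_m(\theta)\quad\forall m'.
\end{equation}
For $j\notin\{m,\theta\}$, we have $R_\theta(j)\geq R_m(j)$.
This follows from optimality if $j$ sends $m$, and from $R_m(j)=0$ otherwise.
Adding these inequalities to the first one in~\eqref{eq:ic} gives $1\geq1-R_m(m)+c$, that is, $R_m(m)\geq c$.

After $m$, type $\ell$ chooses $j$ maximizing the score $\ell_j+t_j$, where $t_j:=j/n+\log_K\sigma(m|j)$.
Here $t_m\leq1$ and $t_\theta>-1$.
Suppose that $m$ is a best action for $\ell$ and that $\ell_m\leq L-3$.
Then all scores are at most $\ell_m+1$, and in particular $\ell_\theta\leq\ell_m+1$.
Define $\ell'$ by $\ell'_\theta:=\ell_m+3$ and $\ell'_m:=\ell_\theta$, leaving the other coordinates unchanged.
For $\ell'$, the score of $\theta$ exceeds $\ell_m+2$ and no other score does, so $\theta$ is the unique best action.
The map $\ell\mapsto\ell'$ is injective, and the types with $\ell_m>L-3$ have probability $3/L$.
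Hence $R_m(\theta)\geq R_m(m)-3/L\geq c_0$.

By~\eqref{eq:ic}, we obtain $R_{m'}(\theta)\geq c_0$ for every message $m'$ and every $\theta\in B$, as well as $R_\theta(\theta)\geq2c_0$.
If $B$ is nonempty, fix $\theta\in B$ and sum $R_\theta(j)$ over $j\in B$.
This gives $(|B|+1)c_0\leq1$, and so $|B|\leq\lfloor1/c\rfloor-1$.
\end{proof}

\end{document}
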